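# Minty Quasi-Equilibrium Problems with Non-Self Constraint Maps. A Short Proof of the Characterization of Existence in the Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Cotrina characterized the existence of $P$-solutions of Minty quasi-equilibrium problems in locally convex spaces, under convexity, closedness and semicontinuity assumptions on the data. We give a short proof of their theorem from Brouwer's theorem on a simplex, with no appeal to a set-valued fixed point theorem. The whole argument takes place inside the compact set which appears in the characterization. As a result, two of their hypotheses are not needed: the relative compactness of the range of the constraint map and the finite intersection property of the bifunction.

*Keywords:* Quasi-equilibrium problems, non-self maps, $P$-solutions, Brouwer's theorem, quasi-variational inequalities.

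*2020 Mathematics Subject Classification:* 47J20, 49J53, 47H10.

## 1. Introduction

Let $X$ be a subset of a real locally convex Hausdorff space $E$, and consider a bifunction $f:E\times E\to\mathbb R$ and set-valued maps $K:X\rightrightarrows E$ and $P:E\rightrightarrows X$. A point $x\in X$ is a *$P$-solution* of the *Minty quasi-equilibrium problem* (MQEP) if some $z\in E$ satisfies

$$x\in P(z),\qquad z\in K(x),\qquad f(y,z)\le 0\ \text{ for all } y\in K(x).\tag{1}$$

This notion is due to Aussel and Cotrina [1]. It is designed for constraint maps which do not send $X$ into itself, and it extends the projected solutions of [2, 6], where $P$ is the metric projection onto $X$.

The main result of [1] in the convex case, Theorem 4.1, says that a $P$-solution exists exactly when a certain map $W$ has all its values over some non-empty compact convex set $C$ meeting $C$. Its hypotheses are recalled in Corollary 3.3 below. The only proof we know is the original one, which studies $W$ on its whole domain. It uses a closed graph result from [5], a compactness assumption to obtain upper semicontinuity, and an existence lemma from [4] to obtain non-empty values. It then passes to a product of upper semicontinuous maps and applies Tian's theorem [15], an extension of the Fan–Glicksberg theorem [7, 8].

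Our aim is to replace this chain by a direct argument. We look only at the part of the graph of $W$ lying in $C\times C$. This part is compact because each way of violating the constraints is an open condition. A finite cover of $C$ and Brouwer's theorem then give a solution. The upper semicontinuity of $W$ and the non-emptiness of its values outside $C$ play no role, so the hypotheses introduced to secure them disappear.

The ingredients are classical. Lemma 3.2 is the open version of the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem, due to Kim [10] and to Shih and Tan [14]. We prove it by the usual projection argument for variational inequalities (cf. [9]). Obtaining almost fixed points from a KKM theorem and a finite cover is a known route to the Fan–Glicksberg theorem, see Lassonde [11] and especially Park [12, 13], and our Step 2 follows it. The use of lower semicontinuity in Step 1 is that of [5]. What we contribute is the shorter proof assembled from these ideas, and the weaker hypotheses it requires. The non-convex characterization [1, Theorem 4.7] already has a proof of a few lines and is not discussed here.

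Section 2 fixes the notation. Section 3 contains the theorem, its proof and a comparison with [1]. Section 4 gives two applications.

## 2. Notations and preliminaries

Throughout, $E$, $X$, $f$, $K$ and $P$ are as above, and set-valued maps may take empty values. A map $T:A\rightrightarrows B$ between topological spaces is called

- *closed* if its graph is closed in $A\times B$;
- *lower semicontinuous* (LSC) if $\{a\in A: T(a)\cap O\neq\emptyset\}$ is open for every open $O\subset B$;
- *upper semicontinuous* (USC) if $\{a\in A: T(a)\subset O\}$ is open for every open $O\subset B$.

We write $\Delta:=\{t\in\mathbb R^n: t_j\ge0,\ \sum_j t_j=1\}$ for the standard simplex and $e_1,\dots,e_n$ for its vertices. The Euclidean projection $\pi:\mathbb R^n\to\Delta$ is continuous and satisfies

$$\langle q-\pi(q),\,s-\pi(q)\rangle\le0\quad\text{for all } q\in\mathbb R^n,\ s\in\Delta.\tag{2}$$

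Apart from elementary facts of this kind, we use only the following result.

**Theorem 2.1.** (Brouwer [3]) *Every continuous map from $\Delta$ into itself has a fixed point.*

## 3. A necessary and sufficient condition for the existence of solutions

As in [1], define $R:X\rightrightarrows E$ and $W:X\times E\rightrightarrows X\times E$ by

$$R(x):=\{v\in K(x): f(y,v)\le0\text{ for all }y\in K(x)\},\qquad W(x,z):=P(z)\times R(x).$$

Thus $(x,z)$ satisfies (1) if, and only if, $(x,z)\in W(x,z)$.

### 3.1. The theorem and its proof

**Theorem 3.1.** *Let $X$ be a subset of a locally convex Hausdorff space $E$. Assume that*

(i) *$P$ is USC with closed convex values;*

(ii) *$K$ is closed and LSC with convex values;*

(iii) *the set $\{(y,v)\in E\times E: f(y,v)\le0\}$ is closed;*

(iv) *for each $y\in K(X)$, the set $\{v\in E: f(y,v)\le0\}$ is convex.*

*Then the MQEP has a $P$-solution if, and only if, there is a non-empty compact convex set $C\subset X\times E$ such that*

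$$W(c)\cap C\neq\emptyset\quad\text{for all }c\in C.\tag{3}$$

Brouwer's theorem enters through the following lemma.

**Lemma 3.2.** *If closed sets $B_1,\dots,B_n\subset\Delta$ cover $\Delta$, then there is $t\in\Delta$ such that $t\in B_j$ whenever $t_j>0$.*

**Proof.** Let $d_j(t):=\operatorname{dist}(t,B_j)$, with $d_j:=1$ if $B_j$ is empty, and put $d:=(d_1,\dots,d_n)$. By Theorem 2.1 there is $t\in\Delta$ with $t=\pi(t-d(t))$. Choose $k$ with $t\in B_k$. Then (2), with $q=t-d(t)$ and $s=e_k$, gives $\sum_j t_jd_j(t)\le d_k(t)=0$. Hence $d_j(t)=0$ whenever $t_j>0$. □

**Proof of Theorem 3.1.** If $(x,z)$ satisfies (1), take $C=\{(x,z)\}$. Conversely, let $C$ be as in the statement and put

$$G:=\{(c,w)\in C\times C: w\in W(c)\}.$$

*Step 1: $G$ is compact.* A point $((x,z),(u,v))$ of $C\times C$ lies outside $G$ exactly when one of the following holds, and each case persists at nearby points.

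- $u\notin P(z)$. The point $u$ and the closed set $P(z)$ have disjoint open neighbourhoods. Since $P$ is USC, the second one contains $P(z')$ for $z'$ near $z$.
- $v\notin K(x)$. This is an open condition because $K$ is closed.
- $f(y,v)>0$ for some $y\in K(x)$. By (iii), $f>0$ on a product $O\times O'$ of open neighbourhoods of $y$ and $v$. Since $K$ is LSC, $K(x')$ meets $O$ for $x'$ near $x$.

So $G$ is closed in the compact set $C\times C$.

*Step 2: $G$ meets the diagonal.* The set $D:=\{w-c:(c,w)\in G\}$ is compact, hence closed. To prove $0\in D$, it therefore suffices to show that $D$ meets every closed convex neighbourhood $V$ of $0$ in $E\times E$.

Choose $a_1,\dots,a_n\in C$ such that the sets $a_j+V$ cover $C$. For $t\in\Delta$ write $c_t:=\sum_j t_ja_j\in C$, and let

$$B_j:=\{t\in\Delta:\ W(c_t)\cap C\cap(a_j+V)\ne\emptyset\}.$$

These sets cover $\Delta$ by (3). Each $B_j$ is closed, being the preimage under $t\mapsto c_t$ of the first projection of the compact set $G\cap(C\times(a_j+V))$.

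Take $t$ as in Lemma 3.2. For each $j$ with $t_j>0$ pick $w_j\in W(c_t)\cap C\cap(a_j+V)$, and set $w:=\sum_{t_j>0}t_jw_j$. The set $W(c_t)\cap C$ is convex by (i), (ii) and (iv), so $(c_t,w)\in G$. Moreover,

$$w-c_t=\sum_{t_j>0}t_j(w_j-a_j)\in V.$$

Thus $D$ meets $V$. It follows that $0\in D$, that is, some $(x,z)\in C$ belongs to $W(x,z)$, and $x$ is a $P$-solution. □

### 3.2. Comparison with the theorem of Aussel and Cotrina

**Corollary 3.3.** ([1, Theorem 4.1]) *Let $X$ be a non-empty closed convex subset of a locally convex Hausdorff space $E$. Assume that*

(a) *$P$ is USC with non-empty closed convex values;*

(b) *$K$ is closed and LSC with non-empty closed convex values;*

(c) *$K(X)$ lies in a compact subset of $E$;*

(d) *the set $\{(y,v)\in E\times E:f(y,v)\le0\}$ is closed;*

(e) *for each $x\in X$ and each finite set $A\subset K(x)$, some $v\in K(x)$ satisfies $f(y,v)\le 0$ for all $y\in A$;*

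(f) *$f$ is quasiconvex in its second argument.*

*Then the MQEP has a $P$-solution if, and only if, some non-empty compact convex set $C\subset X\times E$ satisfies* (3).

**Proof.** Assumptions (a), (b), (d) and (f) imply (i), (ii), (iii) and (iv), respectively. □

Assumptions (c) and (e) were not used, nor was the closedness or the convexity of $X$.

We have stated (f) in the form in which it is assumed throughout Subsection 4.1 of [1] and used in the proof given there. The list of hypotheses of [1, Theorem 4.1] mentions the quasiconvexity of $f(y,\cdot)$ only for $y\in X$. Without the standing assumption this would not be enough, as the next example shows.

**Example 3.4.** Take $E=\mathbb R$, $X=[-1,1]$, $K(x)=[x+3,x+5]$ and

$$f(y,v)=\operatorname{dist}(y,X)\,|v-3|\,|v-5|,$$

and let $P(z)$ consist of the point of $X$ nearest to $4-z$. Then $R(x)=K(x)\cap\{3,5\}$ is never empty. Assumptions (a)–(e) hold, $f(y,\cdot)=0$ for $y\in X$, and $C=X\times[2,6]$ satisfies (3). A solution of (1) must have $z=3$ or $z=5$, and hence $x=1$ or $x=-1$, respectively. But $3\notin K(1)$ and $5\notin K(-1)$, so there is no $P$-solution. □

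**Remark 3.5.** (1) Working inside $C$ also avoids a difficulty in the original proof: under (a)–(f), the map $W$ need not be USC. Take $E=X=\mathbb R$, $P(z)=\mathbb R$, $K(x)=\{\arctan x\}$ and $f=0$. The open set $\{(u,v):|uv|<1\}$ contains $W(0,0)$, but it contains no $W(x,z)$ with $x\neq0$.

(2) A result of the strength of Theorem 2.1 cannot be avoided, because Corollary 3.3 contains it. Given a continuous $g:\Delta\to\Delta$, take $E=\mathbb R^n$, $X=\Delta$, $P(z)=\{\pi(z)\}$, $K(x)=\{g(x)\}$, $f=0$ and $C=\Delta\times\Delta$. The $P$-solutions are then the fixed points of $g$. □

## 4. Applications

The two consequences drawn from Theorem 4.1 in [1] that we consider here inherit the weaker hypotheses.

### 4.1. Quasi-equilibrium problems

A $P$-solution of the *quasi-equilibrium problem* (QEP) is defined as in (1), with $f(z,y)\ge0$ in place of $f(y,z)\le0$. A bifunction $h$ is *pseudomonotone* if $h(z,y)\ge0$ implies $h(y,z)\le0$. Put $\hat f(z,y):=-f(y,z)$. The following result contains [1, Corollary 4.3].

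**Corollary 4.1.** *Assume* (i)–(iv), *and let $f$ and $\hat f$ be pseudomonotone. Then the QEP has a $P$-solution if, and only if, some non-empty compact convex set $C\subset X\times E$ satisfies* (3).

**Proof.** The two pseudomonotonicity assumptions say that $f(z,y)\ge0$ is equivalent to $f(y,z)\le0$. So the QEP and the MQEP have the same $P$-solutions, and Theorem 3.1 applies. □

### 4.2. Quasi-variational inequality problems

Let $T:E\rightrightarrows E^*$, where $E^*$ is the topological dual of $E$, and put

$$N:=\{(y,v)\in E\times E:\langle y^*,v-y\rangle\le0\text{ for all }y^*\in T(y)\},$$

$$M(x):=\{v\in K(x):(y,v)\in N\text{ for all }y\in K(x)\}.$$

A point $x\in X$ is a $P$-solution of the *Minty quasi-variational inequality* if $x\in P(z)$ for some $z\in M(x)$. The next result contains [1, Theorem 5.2], and it requires no compactness or convexity of the values of $T$.

**Corollary 4.2.** *Assume* (i) *and* (ii), *and let $N$ be closed. Then the Minty quasi-variational inequality has a $P$-solution if, and only if, there is a non-empty compact convex set $C\subset X\times E$ which meets $P(z)\times M(x)$ for every $(x,z)\in C$.*

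**Proof.** Let $f$ be $0$ on $N$ and $1$ elsewhere. Then $R=M$ and (iii) holds. Each set $\{v:(y,v)\in N\}$ is defined by affine inequalities, which gives (iv). The conclusion follows from Theorem 3.1. □
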